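# Conditional prediction intervals for linear regression with an unknown noise distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct randomized on-line prediction intervals for linear regression with arbitrary fixed instances and IID noise of completely unknown distribution. Their coverage probability is exactly the nominal level conditionally on all earlier p-values, so their errors are exactly independent. Under a mild condition on the instances, and with no moment assumptions on the noise, they approach the intervals of an oracle who knows both the coefficients and the noise distribution. The previous construction for arbitrary instances required the noise distribution to be known up to scale. We also show that these properties cannot be retained if one conditions on all invariant events.

## 1. Introduction

The problem studied in this paper is to cover the label $y_n$ of an instance $\mathbf x_n\in\mathbb R^K$ by an interval computed from the earlier examples, for $n=1,2,\dots$, when the labels follow a linear model with IID noise. The usual requirement is that each interval should err with probability $\epsilon$. This says nothing about how the errors are spread over time. Intervals are called *strong* if, in addition, their errors are independent.

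McCullagh, Vovk, Nouretdinov, Devetyarov and Gammerman [8] obtain strong intervals for arbitrary instances when the noise distribution is known up to scale. Their main result gives error probability $\epsilon$ at step $n+1$ conditionally on $\mathcal K_n$, the σ-algebra of the events determined by $y_1,\dots,y_n$ that are invariant under the maps $y_i\mapsto a'\mathbf x_i+by_i$, $b>0$. Conformal prediction [11, 12] gives strong intervals for Gaussian noise, and for unknown noise if the instances are IID as well. For arbitrary instances and unknown noise one can invert a permutation test, taking the indicator of the test example as the regressor of interest. The cyclic test of Lei and Bickel [5] has exact level, the test of Wen, Wang and Wang [14] is conservative, and those of Guan [3] and of Li, Zhou and Zhang [6] guarantee twice the nominal level. Dobriban and Lin [2] cover the label and the coefficients jointly. These guarantees concern one step at a time.

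In Sections 2 and 3 we remove the assumption that the noise distribution is known. We define a predictor whose p-values are *exactly independent and uniform*, for all instances, coefficients and noise distributions (Proposition 1). A predictor that ignores the data also has this property, so the point is to combine it with efficiency. In Section 4 we show, under a mild condition on the instances, that our predictive distributions converge to the true ones at a polynomial rate, outside a polynomially small fraction of the steps (Proposition 2). The resulting intervals are strong at all levels simultaneously (Section 5). To our knowledge, they are the first strong and consistent intervals for this model. Our conditioning is coarser than $\mathcal K_n$, and Appendix A shows that $\mathcal K_n$ cannot be used.

The idea is to design an almost valid rule whose output distribution can be estimated without bias by *replaying* the rule on shuffled earlier labels. If the estimated density never exceeds $1+\eta$, the rule's defect can be cancelled exactly by a second rule used with probability $\eta$. Several ingredients are borrowed. Adjoining a permuted copy of the design comes from [3, 14], randomized ranks within strata are Mondrian conformal p-values [11], and randomized predictive distributions are used as in [13]. We also use Huber's estimator [4], Shtarkov's sum [10], a self-correcting noise resembling the walk of [1], and the familiar splitting of a distribution into a minorant and a remainder (cf. [9]).

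## 2. The replay measure

The instances $\mathbf x_1,\mathbf x_2,\ldots\in\mathbb R^K$ are fixed and are revealed one at a time. The labels are
$$y_n=\beta'\mathbf x_n+\xi_n,\tag{1}$$
where $\beta$ is unknown and the $\xi_n$ are IID with an arbitrary unknown distribution function $F$.

At step $n$ a *predictor* outputs a nondecreasing function $\Pi_n:\mathbb R\to[0,1]$. It may use $\mathbf x_1,\dots,\mathbf x_n$, the labels $y_1,\dots,y_{n-1}$, and random numbers independent of the noise. Its *p-value* and prediction intervals are
$$p_n:=\Pi_n(y_n),\qquad \Gamma_n^\epsilon:=\{y:\epsilon/2\le\Pi_n(y)\le1-\epsilon/2\}.$$
The predictor *passes* if $\Pi_n$ is constant and equal to a fresh uniform random number.

Our predictor works in rounds, and we first describe a single round. It has an integer parameter $\ell\ge\ell_0$, where $\ell_0$ depends only on $K$ and is large enough for the numerical inequalities of Sections 2 and 3. Set
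$$N:=\ell^{10K+36},\qquad V:=N\ell^{-12},\qquad m:=2\ell^3,\qquad\lambda:=\exp(2\ell^9\sqrt N).$$
The round starts with a list of $6N$ *reserved* examples, whose labels are already known. It then receives at most $2\ell N$ *live* examples, whose labels are to be predicted. All its instances lie in $\mathbb R^d$, $d\le K$, and have norm at most $\ell$.

### Blocks and strata

Split the reserved list into $N$ *training pairs*, $N$ *spare pairs*, *block 0* of size $N$, and a *stock* of size $N$. Divide $[-\ell,\ell]^d$ into $C:=(2\ell^9)^d$ cubic *cells* of side $\ell^{-8}$.

Blocks $1,2,\dots$ have $N$ places each, and the last may remain incomplete. A new block is opened when a live example arrives and no place is free. Its first $C\ell^3$ places are filled with unused examples from the stock, $\ell^3$ of them being assigned to each cell regardless of their instances. The other places go to live examples, each assigned to the cell containing its instance. A *stratum* consists of the examples in one block assigned to one cell.

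Since $C\ell^3\le N/\ell^2$, at most $\ell^2$ blocks are opened, and the stock suffices. Number the examples in these blocks consecutively as $t=1,\dots,L$, so that $L\le\ell^2N$. Number the training examples as $t=1-2N,\dots,0$. For $t\ge1$ let $\mathbf o_t$ be $\mathbf x_t$ minus the centre of its assigned cell. Then
$$\sum_{t=1}^L\|\mathbf o_t\|^2\le K\ell^{-16}L+4K\ell^2\cdot C\ell^5\le V.\tag{2}$$

### The basic rule

The rule uses three independent sources of randomness.

The first is an injection $\pi$ from $\{1-2N,\dots,L\}$ into the examples of the round. It maps the $i$th training pair onto the $i$th spare pair, keeping the order if $s_i=1$ and reversing it if $s_i=-1$, where the $s_i$ are fair random signs. It maps each block $j\ge1$ into block $j-1$ by sampling without replacement. The signs and the maps on different blocks are independent. Set $\mathbf w_t:=(\mathbf x_t,\mathbf x_{\pi(t)})\in\mathbb R^{2d}$.

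The second is a sequence $W_1,\dots,W_L$. Let $\varphi$ be the standard Gaussian density and $S_t:=\sum_{j=1}^tW_j\mathbf o_j$. Given its predecessors, $W_t$ has density proportional to
$$\varphi(w)\exp\left(-\frac{\|S_{t-1}+w\mathbf o_t\|^2}{2\ell V}\right).\tag{3}$$

The third is a sequence $U_1,\dots,U_L$ of independent uniform variables on $[0,1]$.

Write $\Delta_i$ for the difference between the two members of the $i$th training pair, and let $\psi(u):=\max(-2,\min(u,2))$. The *basic rule* turns inputs $z_{1-2N},\dots,z_L$ into outputs $q_1,\dots,q_L$ as follows.

**Fitting.** Look for $\theta=(a,b)\in\mathbb R^{2d}$ whose residuals $r_t:=z_t-\theta'\mathbf w_t$ satisfy
$$\sum_{i=1}^N\psi(\Delta_ir)\,\Delta_i\mathbf w=0,\qquad\sum_{i:|\Delta_ir|\le1}\Delta_i\mathbf w\,\Delta_i\mathbf w'\succeq\frac N\ell I.\tag{4}$$
The first condition says that $\theta$ minimizes the convex Huber criterion $\sum_i\int_0^{\Delta_ir}\psi$. The second makes this criterion strictly convex near $\theta$, so there is at most one solution. If there is none, the rule *fails* and outputs $q_t:=U_t$ for all $t$.

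**Ranking.** Let the *thresholds* be the $m$ numbers $r_t\pm3/\ell$ obtained from the first $\ell^3$ training examples. For $t\ge1$ set $v_t:=r_t+W_t/\ell^2$, let $B_t$ be the number of thresholds not exceeding $v_t$, and output
$$q_t:=\frac{\#\{j\in J_t:B_j<B_t\}+U_t\,\#\{j\in J_t:B_j=B_t\}}{\#J_t},\tag{5}$$
where $J_t$ consists of the $j\le t$ in the stratum of $t$.

**Stopping.** Let $g_t(\cdot\mid\mathbf B)$ be the density of the first $t$ outputs (5) given $(B_1,\dots,B_t)=\mathbf B$. It is a product of $t$ uniform densities, each at most $N$. Let $M_t(\mathbf B)$ be the supremum of the probability that the scores
$$v_j=\zeta_{\pi(j)}-a'\mathbf x_j+W_j/\ell^2,\qquad j=1,\dots,t,\tag{6}$$
produce $\mathbf B$, over all nonrandom choices of $a$, of the numbers $\zeta_i$, and of the $m$ thresholds. Set
$$E_t:=\sum_{\mathbf B}M_t(\mathbf B)\,g_t(\cdot\mid\mathbf B).$$
The rule *stops* at the first $t$ for which $E_t(q_1,\dots,q_t)>\lambda$, and then outputs $q_j:=U_j$ for all $j>t$.

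### Two runs of the rule

The *direct run* has inputs $z_t=y_t$, and the *replay* has inputs $z_t=y_{\pi(t)}$. Fix the labels $\mathbf y$ of the round. The *replay measure* is the distribution of the outputs of the replay over the rule's own randomness. We write $f_t(\cdot\mid\mathbf y)$ for the density of its first $t$ coordinates, with $f_0:=1$. All output densities are taken to be constant on the half-open boxes of a finite grid, which is possible by (5). Bounds on them that hold almost everywhere therefore hold everywhere.

The density $f_t$ involves no instance arriving after example $t$. The only labels it involves are those of the spare pairs and of the blocks preceding the block of $t$. Hence $f_t$ is known as soon as example $t$ is given its place.

**Lemma 1.** *The outputs of the basic rule do not change when each $z_t$ is replaced by $z_t+\theta_1'\mathbf w_t+\mu$, where $\theta_1\in\mathbb R^{2d}$ and $\mu\in\mathbb R$. If the labels follow (1), the outputs of the direct run have density $\mathbb Ef_L(\cdot\mid\mathbf y)$.*

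*Proof.* The replacement shifts the solution of (4), if there is one, by $\theta_1$. It shifts all scores and thresholds by $\mu$. This proves the first claim.

The inputs of the direct run are $(\beta,0)'\mathbf w_t+\xi_t$, and those of the replay are $(0,\beta)'\mathbf w_t+\xi_{\pi(t)}$. By the first claim we may replace them by $\xi_t$ and $\xi_{\pi(t)}$, respectively. Since $\pi$ is injective, these two sequences have the same distribution given the rule's randomness. □

## 3. Prediction intervals for unknown noise

We first show that the replay density is never much larger than 1. The labels in Lemmas 2–5 are arbitrary fixed numbers. The scores of the replay have the form (6) with $\zeta_i=y_i-b'\mathbf x_i$, and the main obstacle to their exchangeability within a stratum is the term $a'\mathbf x_j$. We measure its size by
$$T:=N\|a\|^2/\ell^5.$$
Lemma 2 shows that $T$ is rarely large, Lemma 3 deals with moderate values of $T$, and Lemma 4 deals with the rest.

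We will use the standard fact that $n$ affine functions on $\mathbb R^D$ have at most $(2n+1)^D$ sign vectors in $\{-1,0,1\}^n$.

**Lemma 2.** *Set $\alpha_0:=N/(4\ell^7)$. For $0<\alpha\le\alpha_0$, the probability that the replay does not fail and has $T\ge\alpha$ is at most $e^{\ell-\alpha}$.*

*Proof.* In the replay $\Delta_iz=s_i\delta_i$ and $\Delta_i\mathbf w=(\mathbf u_i,s_i\tilde{\mathbf u}_i)$, where $\delta_i,\mathbf u_i,\tilde{\mathbf u}_i$ are nonrandom and $\|\mathbf u_i\|\le2\ell$. Thus $\Delta_ir+a'\mathbf u_i=s_i(\delta_i-b'\tilde{\mathbf u}_i)$. Let $\mathbf n:=a/\|a\|$. By the first condition in (4),
$$\mathbf n'\sum_is_i\psi(\delta_i-b'\tilde{\mathbf u}_i)\mathbf u_i=\sum_i\mathbf n'\mathbf u_i\bigl(\psi(\Delta_ir+a'\mathbf u_i)-\psi(\Delta_ir)\bigr).$$
All terms on the right are nonnegative. A term with $|\Delta_ir|\le1$ is at least
$$|\mathbf n'\mathbf u_i|\min(|a'\mathbf u_i|,1)\ge(\mathbf n'\mathbf u_i)^2\min\bigl(\|a\|,1/(2\ell)\bigr).$$
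If $T\ge\alpha$, the last minimum is at least $\rho:=(\alpha\ell^5/N)^{1/2}$. The second condition in (4) then shows that the sum is at least $\rho N/\ell$.

Now $\psi(u)=\frac12\int_{-2}^2\operatorname{sign}(u-\tau)\,d\tau$. Therefore $\|\sum_is_i\chi_i\mathbf u_i\|\ge\rho N/(2\ell)$ for some sign vector $\chi$ of the affine functions $(b,\tau)\mapsto\delta_i-b'\tilde{\mathbf u}_i-\tau$. The set of these sign vectors is nonrandom. Applying Hoeffding's inequality to each $\chi$ and each coordinate bounds the probability by
$$2K(2N+1)^{K+1}\exp\left(-\frac{\rho^2N}{32K\ell^4}\right)=2K(2N+1)^{K+1}e^{-\alpha\ell/(32K)}\le e^{\ell-\alpha}.\qquad\square$$

**Lemma 3.** *For each fixed $a$, the joint density of $\tilde W_t:=W_t-\ell^2a'\mathbf o_t$, $t=1,\dots,L$, is at most $\exp(1/(2\ell)+T/\ell^2)$ times the standard Gaussian density.*

*Proof.* By Jensen's inequality, the integral of (3) is at least $\exp(-(\|S_{t-1}\|^2+\|\mathbf o_t\|^2)/(2\ell V))$. The resulting bounds on the conditional densities telescope. By (2), the density of $(W_t)$ is at most
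$$\exp\left(\frac1{2\ell}-\frac{\|S_L\|^2}{2\ell V}\right)\prod_t\varphi(W_t).$$
Also by (2),
$$\prod_t\frac{\varphi(W_t)}{\varphi(\tilde W_t)}\le\exp\left(-\ell^2a'S_L+\frac{\ell^4V\|a\|^2}2\right).$$
Completing the square gives $-\|S_L\|^2/(2\ell V)-\ell^2a'S_L\le\ell^5V\|a\|^2/2$. It remains to note that $\ell^5V\|a\|^2=T/\ell^2$. □

**Lemma 4.** *For each $t\le L$, $\int E_t=\sum_{\mathbf B}M_t(\mathbf B)\le\sqrt\lambda$.*

*Proof.* Choose values of the parameters in (6) separately for each $\mathbf B$. It suffices to bound the sum of the corresponding probabilities conditionally on $(W_j)$. The blocks are then independent, and there are at most $\ell^2$ of them. So it suffices to show that, for one possibly incomplete block, the sum of the suprema is at most $\exp(G\ell^7)$, where $G:=\sqrt N$ is an integer.

Sort the examples of the block by $\gamma_j:=a'\mathbf x_j-W_j/\ell^2$, breaking ties by index. Cut the list into at most $G$ consecutive *groups* of size at most $G$. As $a$ varies, at most $(N^2+1)^K$ partitions into groups arise.

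Consider a group whose smallest and largest $\gamma_j$ are $\gamma^-$ and $\gamma^+$. Call an example $i$ of the preceding block *ambiguous* for this group if $\zeta_i-\tau\in[\gamma^-,\gamma^+)$ for some threshold $\tau$. These intervals are disjoint for different groups, so each $i$ is ambiguous for at most $m$ groups. If $A_j$ is the set of examples ambiguous for the group of $j$, then $\sum_j|A_j|\le GNm$.

Form a *marked string* from $\mathbf B$ by replacing $B_j$ with a star whenever $\pi(j)\in A_j$. Since $N(N-1)\cdots(N-s+1)\ge(N/e)^s$, the probability of at least $s$ stars is at most
$$\left(\frac eN\right)^s\sum_{|J|=s}\prod_{j\in J}|A_j|\le\frac{(eGm)^s}{s!}.$$
The $j$th symbol of the marked string is determined by $\pi(j)$ and the group of $j$. So the distribution of the marked string is invariant under permutations within groups. Its *type* records the number of occurrences of each of the $m+2$ symbols in each group. There are at most $(N+1)^{G(m+2)}$ types, and given its type the marked string is uniformly distributed.

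For a type $\vartheta$ with $s(\vartheta)$ stars, let $\mu_\vartheta(\mathbf B)$ be the fraction of its strings that agree with $\mathbf B$ outside their stars. Then $\sum_{\mathbf B}\mu_\vartheta(\mathbf B)=(m+1)^{s(\vartheta)}$, and the probability of $\mathbf B$ is at most
$$\sum_\vartheta\frac{(eGm)^{s(\vartheta)}}{s(\vartheta)!}\,\mu_\vartheta(\mathbf B).$$
This expression depends on the parameters only through the partition. Summing it over the partitions and over $\mathbf B$ gives at most
$$(N^2+1)^K(N+1)^{G(m+2)}\exp\bigl(eGm(m+1)\bigr)\le\exp(G\ell^7).\qquad\square$$

Lemma 4 will show that stopping is rare. Stopping is nevertheless essential for the next bound.

**Lemma 5.** *For all $\mathbf y$ and all $t\le L$, $f_t(\cdot\mid\mathbf y)\le1+4/\ell$.*

*Proof.* Condition on the signs $(s_i)$. They determine whether the replay fails, in which case the conditional density is 1. Otherwise they determine $a$, $b$ and the thresholds. Let $\bar f_t$ be the conditional density of the first $t$ outputs when stopping is ignored. The stopping time $t^*$ is a function of the outputs, and the later outputs are independent and uniform. So the actual conditional density is $\bar f_{\min(t,t^*)}$. We bound it in two ways.

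First, write the scores as
$$v_j=\zeta_{\pi(j)}-a'(\mathbf x_j-\mathbf o_j)+\tilde W_j/\ell^2.$$
The middle term is constant on each stratum. If the $\tilde W_j$ were independent standard Gaussian variables, the distribution of $(B_j)$ would be invariant under permutations within strata. The outputs (5) would then be independent and uniform, by the usual argument [11]. Namely, condition on the multiset of values $B_i$, $i\le j$, in each stratum and on all $B_i,U_i$ with $i>j$. This fixes the outputs after $j$ and leaves $B_j$ a uniformly chosen element of its multiset, which makes $q_j$ uniform. By Lemma 3, therefore, all the $\bar f_t$ are at most $\exp(1/(2\ell)+T/\ell^2)$.

Second, $\bar f_t\le E_t$ by definition (with $E_0:=1$), and $\bar f_t\le N\bar f_{t-1}$. Hence $\bar f_{\min(t,t^*)}\le N\lambda$.

Use the first bound when $T\le\alpha_0$ and the second when $T>\alpha_0$. Averaging over the signs and applying Lemma 2, we obtain
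$$f_t\le e^{1/(2\ell)}\left(1+\int_0^{\alpha_0}\ell^{-2}e^{\alpha/\ell^2}\min(1,e^{\ell-\alpha})\,d\alpha\right)+N\lambda e^{\ell-\alpha_0}.$$
The integral is at most $\ell^{-2}e^{1/\ell}(\ell+2)\le2/\ell$. Since $\alpha_0\ge\ell^{11}\sqrt N/4$, the last term is at most $1/\ell$. The total is at most $1+4/\ell$. □

### Cancelling the defect

Set $\eta:=4/\ell$ and
$$h_t(\cdot\mid\mathbf y):=\frac{1-(1-\eta)f_t(\cdot\mid\mathbf y)}{\eta}.$$
By Lemma 5, $h_t\ge\eta>0$. Moreover, $h_0=1$ and $\int h_t\,dq_t=h_{t-1}$. So $h_t/h_{t-1}$ is a conditional probability density for $q_t$, and it is known as soon as example $t$ is given its place.

**Algorithm 1** (one round). Choose one of two modes at the start of the round.

- *With probability $1-\eta$:* perform the direct run. For a live example $t$, output the function that maps $y$ to the value of $q_t$ resulting from $z_t=y$.
- *With probability $\eta$:* draw $q_1,q_2,\dots$ successively from the conditional densities $h_t/h_{t-1}$, by inverting their distribution functions. For a live example $t$, output the constant function $q_t$.

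The function output in the first mode is nondecreasing by (5). In both modes the p-value of a live example $t$ is $q_t$.

**Lemma 6.** *If the labels follow (1), the variables $q_1,\dots,q_L$ in Algorithm 1 are independent and uniform.*

*Proof.* By Lemma 1, their density in the first mode is $\mathbb Ef_L$. In the second mode their density given the labels is $h_L$. The overall density is $(1-\eta)\mathbb Ef_L+\eta\,\mathbb Eh_L=1$. □

### Joining the rounds

On the affine hull of $\mathbf x_1,\dots,\mathbf x_n$, choose affine coordinates in which these $n$ instances have mean zero and identity covariance matrix. Let $\|\mathbf x\|_n$ be the Euclidean norm of $\mathbf x$ in these coordinates, which is its Mahalanobis distance from the mean. Set $\|\mathbf x\|_n:=\infty$ outside the hull.

Let
$$c:=\frac1{10K+37},\qquad\ell_k:=\lfloor2^{ck}\rfloor,\qquad N_k:=\ell_k^{10K+36}.$$
Choose $k_0$ so that $\sum_{k\ge k_0}7/\ell_k\le1$ and, for all $k\ge k_0$, we have $\ell_k\ge\ell_0$ and $\ell_kN_k\le2^k\le2\ell_kN_k$. Each step $n$ is independently reserved for at most one round. It is reserved for round $k$ with probability $7/\ell_k$, for each $k\ge k_0$ with $2^k\ge n$. Let $R$ be the set of all reserved steps.

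Round $k\ge k_0$ starts after step $2^k$. It has parameter $\ell_k$ and uses the coordinates that define $\|\cdot\|_{2^k}$. Its reserved list consists of $6N_k$ of the steps reserved for it, chosen at random and in random order. The round is cancelled if there are too few such steps or if an instance in the list has norm above $\ell_k$. Otherwise its live examples are the steps $n\in(2^k,2^{k+1}]\setminus R$ with $\|\mathbf x_n\|_{2^k}\le\ell_k$.

The *replay predictor* uses Algorithm 1 at the live steps and passes at all other steps.

**Proposition 1.** *For every sequence of instances, every $\beta$ and every $F$, the p-values $p_1,p_2,\dots$ of the replay predictor are independent and uniformly distributed on $[0,1]$.*

*Proof.* Condition on the reservations and the reserved lists, which are independent of the noise. This fixes the role of every example. Within a round, $\beta'\mathbf x$ is an affine function of the new coordinates. Absorbing its constant term into the noise gives a model of the form (1), so Lemma 6 applies. Different rounds use disjoint sets of labels and independent random numbers, and the remaining steps use fresh uniform numbers. □

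**Remark 1.** By conditioning, Proposition 1 extends to random instances independent of the noise. By de Finetti's theorem, it extends to any infinite exchangeable noise sequence.

## 4. Efficiency

We call the sequence of instances *regular* if
$$\max_{i\le2n}\|\mathbf x_i\|_n=o(n^c).$$
Bounded sequences whose empirical covariance matrices have eigenvalues eventually bounded away from zero are regular. So are polynomial trends $(n,n^2,\dots,n^K)$ and almost all realizations of an IID sequence with a finite moment of order $1/c$. Constant coordinates, such as an intercept, do not affect $\|\cdot\|_n$.

The reserved steps are sparse, since $\mathbb P(n\in R)=O(n^{-c})$. Chebyshev's inequality and the Borel–Cantelli lemma, applied along powers of 2, also give $|R\cap[1,n]|=O(n^{1-c})$ a.s.

**Proposition 2.** *Suppose the instances are regular, and set $\delta_n:=7n^{-c}$. For every $\beta$ and every $F$, almost surely, the replay predictor satisfies*
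$$F(u-\delta_n)-\delta_n\le\Pi_n(\beta'\mathbf x_n+u)\le F(u+\delta_n)+\delta_n\quad\text{for all }u\in\mathbb R$$
*at all but finitely many steps $n\notin R$.*

*Proof.* Consider round $k$ for large $k$, and drop the index $k$. All instances up to step $2^{k+1}$ have norm at most $\ell$. We work in the coordinates of the round and shift the noise as in the preceding proof, which does not affect the claim. We show that each of the following holds with probability $1-O(1/\ell)$.

(i) *The round is not cancelled and uses the first mode.* The number of steps reserved for it is binomial with mean at least $7N$, so Chebyshev's inequality applies. We now condition on (i). The reserved list is then a uniform sample without replacement from $\{1,\dots,2^k\}$.

(ii) *The rule does not fail, and $\|\theta-\theta_0\|\le\ell^{-3}$, where $\theta_0:=(\beta,0)$.* The differences $D_i:=\Delta_i\xi$ are IID, symmetric, and independent of the $\Delta_i\mathbf w$. The number $\kappa:=\mathbb P(|D_i|\le1/2)$ is positive and does not depend on $k$. The matrix
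$$Q:=\sum_{i:|D_i|\le1/2}\Delta_i\mathbf w\,\Delta_i\mathbf w'$$
has mean $2\kappa N(1-2^{-k})^{-1}I$, the off-diagonal blocks having mean zero because of the signs $s_i$. The entries of each summand are at most $4\ell^2$ in absolute value. The two quadruples of indices sampled for distinct summands are within $O(2^{-k})$ of independence in total variation. Hence each entry of $Q$ has variance $O(N\ell^4)$, and $Q\succeq\kappa NI\succeq(N/\ell)I$ with probability $1-O(\ell^4/N)$.

The gradient of the Huber criterion at $\theta_0$ has mean squared norm at most $32\ell^2N$. Its norm is therefore at most $\ell^2\sqrt N$ with probability at least $1-32/\ell^2$. On the ball of radius $\ell^{-3}$ around $\theta_0$, every $i$ with $|D_i|\le1/2$ has $|\Delta_ir|\le1$. On the boundary of this ball the criterion thus exceeds its value at $\theta_0$ by at least $N/(2\ell^7)-\sqrt N/\ell>0$. It has a minimum inside the ball, and this minimum satisfies (4).

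(iii) *We have $\max_t|W_t|\le\ell/2$, and the rule does not stop.* By Lemma 3 with $a=0$, the first assertion fails with probability at most $4Le^{-\ell^2/8}$. By Lemmas 1 and 5, the outputs of the direct run have density at most 2. Lemma 4 and Markov's inequality then bound the probability of stopping by $2L/\sqrt\lambda$.

(iv) *With $\delta:=1/\ell$, the following empirical distribution functions of the noise are uniformly within $\delta$ of $F$: the function $F_0$ of the $\ell^3$ examples defining the thresholds and, for each live $t$, the function $F_t$ of the examples in $J_t\setminus\{t\}$.* For an IID sample of size $n$, a deviation above $\delta$ has probability at most $2e^{-2n\delta^2}$ [7]. Each of our samples has size at least $\ell^3$, so the total probability is at most $2(L+1)e^{-2\ell}$.

Since $\sum_k1/\ell_k<\infty$, almost surely (i)–(iv) hold in all but finitely many rounds. In such a round every step outside $R$ is live. Take a live example $t$ and a candidate label with noise value $u$. By (ii) and (iii), each residual and each score is within $\delta$ of the corresponding noise value. In particular, $|v_t-u|\le\delta$.

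Among the noise values defining $F_0$, let $\xi^*$ be the smallest exceeding $u+6\delta$, or $\infty$ if there is none. If $\xi^*$ is finite, some threshold lies in $[\xi^*-4\delta,\xi^*-2\delta]$. It is above $v_t$ and below every $v_j$ with $\xi_j\ge\xi^*$. In either case, $B_j\le B_t$ implies $\xi_j<\xi^*$ for $j\in J_t\setminus\{t\}$. By (5) and (iv),
$$q_t\le F_t(\xi^*-)+\delta\le F_0(\xi^*-)+3\delta=F_0(u+6\delta)+3\delta\le F(u+6\delta)+4\delta.$$
Similarly, let $\xi_*$ be the largest of these noise values not exceeding $u-6\delta$, or $-\infty$ if there is none. Then $\xi_j\le\xi_*$ implies $B_j<B_t$, and
$$q_t\ge F_t(\xi_*)-\delta\ge F_0(u-6\delta)-3\delta\ge F(u-6\delta)-4\delta.$$
Finally, $6/\ell_k\le7n^{-c}$ for $n\le2^{k+1}$ when $k$ is large. □

## 5. Consequences for on-line calibration

Let $\mathrm{err}_n^\epsilon$ be the event $\{y_n\notin\Gamma_n^\epsilon\}$, and set $\mathcal H_n:=\sigma(p_1,\dots,p_n)$. This σ-algebra contains the errors made so far at every significance level.

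**Corollary 1.** *The intervals of the replay predictor satisfy*
$$\mathbb P(\mathrm{err}_{n+1}^\epsilon\mid\mathcal H_n)=\epsilon\quad\text{a.s.}$$
*for all $n$, $\epsilon$, $\beta$, $F$ and all instances. In particular, they are strong. If the instances are regular and the $\epsilon/2$ and $1-\epsilon/2$ quantiles of $F$ are unique, the end-points of $\Gamma_n^\epsilon-\beta'\mathbf x_n$ converge to these quantiles in probability, and almost surely along $n\notin R$.*

*Proof.* An error is the event $p_n\notin[\epsilon/2,1-\epsilon/2]$, so the first claim follows from Proposition 1. The convergence follows from Proposition 2 and $\mathbb P(n\in R)\to0$. □

For regular instances and continuous $F$, Proposition 2 also gives $p_n-F(\xi_n)\to0$ a.s. along $n\notin R$. We are therefore conditioning on an increasingly accurate record of the quantile levels of almost all past noise values.

**Remark 2.** The conditioning events can be made invariant, as they are in [8]. By Lemma 1, for fixed random numbers the p-values do not change under $y_i\mapsto a'\mathbf x_i+y_i$. To add scale invariance, pass at the first $K+1$ steps and let $\tilde\sigma$ be the norm of their least squares residual vector. Apply the replay predictor to the later examples, with labels divided by $\tilde\sigma$ (or by 1 if $\tilde\sigma=0$). Given the first $K+1$ labels, these examples again follow (1). So Corollary 1 still holds, regularity now referring to the later instances. The p-values are invariant under all maps $y_i\mapsto a'\mathbf x_i+by_i$, $b>0$, on the invariant event $\{\tilde\sigma>0\}$, which has probability one for continuous $F$.

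Our construction is an existence proof and is not meant for practical use. Its constants are very large, the exponent $c$ is not optimized, and we have no efficient way of computing $f_t$. When $\Pi_n$ is constant, the interval is empty or the whole line. For regular instances this happens at a vanishing fraction of the steps, but it happens infinitely often. We do not know whether it can be confined to finitely many steps.

## References

[1] R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. In *Proceedings of the 53rd ACM Symposium on Theory of Computing*, 2021.

[2] E. Dobriban and Z. Lin. Joint coverage regions: Simultaneous confidence and prediction sets. arXiv:2303.00203, 2023.

[3] L. Guan. A conformal test of linear models via permutation-augmented regressions. *Annals of Statistics*, 52, 2024. arXiv:2309.05482.

[4] P. J. Huber. Robust regression: Asymptotics, conjectures and Monte Carlo. *Annals of Statistics*, 1:799–821, 1973.

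[5] L. Lei and P. J. Bickel. An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika*, 108:397–412, 2021.

[6] Z. Li, H. Zhou, and Z. Zhang. Group permutation testing in linear model: Sharp validity, power improvement, and extension beyond exchangeability. arXiv:2601.17734, 2026.

[7] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18:1269–1283, 1990.

[8] P. McCullagh, V. Vovk, I. Nouretdinov, D. Devetyarov, and A. Gammerman. Conditional prediction intervals for linear regression. In *Proceedings of the International Conference on Machine Learning and Applications*, 2009.

[9] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 43:309–318, 1978.

[10] Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23:175–186, 1987.

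[11] V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, New York, 2005.

[12] V. Vovk, I. Nouretdinov, and A. Gammerman. On-line predictive linear regression. *Annals of Statistics*, 37:1566–1590, 2009.

[13] V. Vovk, J. Shen, V. Manokhin, and M. Xie. Nonparametric predictive distributions based on conformal prediction. *Machine Learning*, 108:445–474, 2019.

[14] K. Wen, T. Wang, and Y. Wang. Residual permutation test for regression coefficient testing. *Annals of Statistics*, 53, 2025. arXiv:2211.16182.

## A. A limit on the conditioning

We show that $\mathcal H_n$ cannot be replaced by $\mathcal K_n$ in Corollary 1, whatever predictor is used. This is so even if the conditional guarantee is required only for Gaussian noise. The instances are arbitrary, $\beta=0$, and $\epsilon\in(0,1)$.

**Proposition 3.** *Suppose that, for all large $n$, possibly randomized prediction sets satisfy $\mathbb P(\mathrm{err}_{n+1})\le\epsilon$ for every noise density, and $\mathbb P(\mathrm{err}_{n+1}\mid\mathcal K_n)=\epsilon$ a.s. for standard Gaussian noise. Then there is no Borel set $A$ for which $\mathbb P(\mathrm{err}_{n+1}\mathbin{\triangle}\{\xi_{n+1}\notin A\})\to0$ under standard Gaussian noise.*

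*Proof.* Suppose such an $A$ exists. All expectations below refer to standard Gaussian noise. Set $e_n:=\mathbb I_{\mathrm{err}_{n+1}}-\epsilon$ and $g(u):=\mathbb I_{u\notin A}-\epsilon$. Then $e_n-g(\xi_{n+1})\to0$ in $L^2$, and so $\mathbb Eg(\xi_1)=0$.

Let $h$ be bounded with $\mathbb Eh(\xi_1)=0$. The probability of error under the noise density $(1+sh)\varphi$ is a polynomial in $s$ with a local maximum at $s=0$. Hence
$$\mathbb E\Bigl(e_n\sum_{i=1}^{n+1}h(\xi_i)\Bigr)=0.\tag{7}$$
By approximation, (7) holds for all square-integrable $h$ with mean zero. Take $h$ to be a Hermite polynomial of degree at least 3. Its derivative $\dot h$ satisfies $\mathbb E\dot h(\xi_1)=\mathbb E\xi_1\dot h(\xi_1)=0$.

Let $\boldsymbol\xi:=(\xi_1,\dots,\xi_n)'$, and let $H$ be the projection onto the column space of the matrix with rows $\mathbf x_1',\dots,\mathbf x_n'$. Write $\boldsymbol\xi=H\boldsymbol\xi+\rho Z$, where $\rho>0$ and $\|Z\|=1$. The three components $H\boldsymbol\xi,\rho,Z$ are independent, and $Z$ is $\mathcal K_n$-measurable. Set $\Sigma_n:=\sum_{i\le n}h(\xi_i)$ and $D_n:=\Sigma_n-\mathbb E(\Sigma_n\mid Z)$. By (7), the conditional guarantee, and the independence of $\xi_{n+1}$ and $D_n$,
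$$\mathbb E\bigl(e_nh(\xi_{n+1})\bigr)=-\mathbb E(e_nD_n)=-\mathbb E\bigl((e_n-g(\xi_{n+1}))D_n\bigr).\tag{8}$$

The Gaussian Poincaré inequality bounds the variance of a function of a standard Gaussian vector by the mean squared norm of its gradient. Apply it given $Z$, representing $\rho$ as the norm of a standard Gaussian vector. With $\dot{\mathbf h}:=(\dot h(\xi_1),\dots,\dot h(\xi_n))'$, it gives
$$\mathbb ED_n^2\le\mathbb E\|H\dot{\mathbf h}\|^2+\mathbb E(Z'\dot{\mathbf h})^2.$$
The first term is at most $K\,\mathbb E\dot h(\xi_1)^2$. For the second, write
$$Z'\dot{\mathbf h}=\frac{\boldsymbol\xi'\dot{\mathbf h}-(H\boldsymbol\xi)'\dot{\mathbf h}}{\rho}.$$
Both terms in the numerator have $L^4$ norm $O(\sqrt n)$: the first is a sum of centred IID variables, and the second is at most $\|H\boldsymbol\xi\|\,\|\dot{\mathbf h}\|$ in absolute value. The $L^4$ norm of $1/\rho$ is $O(n^{-1/2})$. Thus $\mathbb ED_n^2=O(1)$.

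Letting $n\to\infty$ in (8), we find that $g$ is orthogonal to every Hermite polynomial of degree at least 3. So $g$ coincides almost everywhere with a polynomial of degree at most 2. This is impossible, since $g$ takes exactly two values, each with positive probability. □
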